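\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{prblm}{Problem}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{rmrk}{Remark}
\newtheorem{dfntn}{Definition}
\newcommand{\bproof}{\paragraph{Proof.}}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}

\title{Generic identifiability of the unforced Primitive Equations of the ocean from a single Lagrangian trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unforced three-dimensional viscous Primitive Equations, with rotation and stable stratification, in a horizontally periodic layer with Dirichlet conditions. The only observation is the trajectory of one float drifting at a fixed depth. Assume that the thickness of the layer and the depth of the float avoid countable sets, and that the true initial state lies in an explicit open dense set. We prove that the trajectory over an arbitrarily short time interval then determines the initial velocity and temperature in the whole layer. No smallness is required, and uniqueness holds among all initial states. Under the same assumptions, the optimal controls of variational data assimilation converge to the true state when the sampling is refined and the noise and the regularization vanish at compatible rates.

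\medskip\noindent\textbf{Keywords:} Primitive Equations, Lagrangian observations, identifiability, optimal control, asymptotic expansions.
\end{abstract}

\tableofcontents

\section*{Introduction}

Much of what is known about deep ocean currents comes from the positions of floats drifting at a prescribed depth. Variational data assimilation uses these positions by adjusting the initial state of a model until the computed trajectories fit the observed ones. For the Primitive Equations (PEs), Nodet \cite{Nodet08} proved that the regularized control problem has a solution. Her experiments \cite{Nodet06,Nodet08} suggest that floats at one level carry information about every level. The experiment of \cite{Nodet08} uses a thousand floats, and the temperature has to be supplied a priori. The existence of a minimizer does not tell us whether it approaches the true ocean. For this we must know whether the observations determine the state.

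Lagrangian observability has been studied for finite-dimensional models, such as point vortices \cite{Krener}, and filtering from tracers has been analysed for flows with finitely many Fourier modes \cite{CMT}. The Bayesian theory \cite{AJS,CDRS} gives a well-defined posterior without deciding whether the observation operator is injective. Recovery theorems such as \cite{Pei} for the PEs and \cite{NT} for the Navier--Stokes equations use Eulerian data distributed over the whole domain. We know of no earlier uniqueness theorem for an unforced viscous flow observed through finitely many particles.

Here we prove such a theorem for the equations, the spaces and the observation operator of \cite{Nodet08}. If the thickness of the layer and the depth of the float avoid countable sets, \emph{one} float determines every state of an explicit open dense set, temperature included. This is a non-linear effect: for the equations linearized at rest, no finite number of floats is enough.

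The mechanism is the following. By analyticity, a short piece of the trajectory determines its behaviour as $t\to\infty$. For most states the float ends on a shrinking spiral, driven by an inertial oscillation. This motion modulates each of the other waves in a way that depends on the direction of its wave vector, and so it separates waves which have the same eigenvalue. To prove the separation we give complex values to the depth of the float. We use the long-time expansions of Foias and Saut \cite{FS}, which were extended to rotating fluids by Hoang and Titi \cite{HT} and to particle paths by Hoang \cite{Hoang}. We must also show that the expansion determines the solution. This needs a separate argument, because with no-slip walls the linear part of the PEs is not a normal operator.

Section \ref{sec:main} contains the setting and the results. Section \ref{sec:long} deals with the long-time behaviour of the PEs. Identifiability is proven in section \ref{sec:ident}, and the convergence of the optimal controls in section \ref{sec:conv}. Section \ref{sec:ex} gives examples of non-uniqueness.

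\section{Setting and main results}\label{sec:main}

\subsection{The Primitive Equations}

Let $\Omega=\T^2\times(0,a)$, with $\T^2=(\R/2\pi\Z)^2$ and coordinates $(x,z)$. The state is $X=(U,\theta)$, where $U=(u,v)$ is the horizontal velocity and $\theta$ the temperature. We write $U^\perp=(-v,u)$, and $\nabla_2$ for the horizontal gradient. The equations are
\begin{equation}\label{PE}
\left\{\begin{array}{l}
\partial_tU-\nu\Delta U+(U\cdot\nabla_2)U+w\partial_zU+\alpha U^\perp+\nabla_2p=0,\\[2pt]
\partial_zp=\beta\theta,\qquad w=-\int_0^z\nabla_2\cdot U\,dz',\\[2pt]
\partial_t\theta-\nu\Delta\theta+(U\cdot\nabla_2)\theta+w\partial_z\theta+\gamma w=0,\\[2pt]
X(0)=X_0,
\end{array}\right.
\end{equation}
with $U,\theta,p$ periodic in $x$ and
\begin{equation}\label{BC}
X=0\ \text{ for }z\in\{0,a\},\qquad \int_0^a\nabla_2\cdot U\,dz=0 .
\end{equation}
Throughout the paper we assume
$$\nu>0,\qquad \alpha\neq0,\qquad \beta>0,\qquad\gamma>0 .$$
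We set $h_j(z)=\sin(j\pi z/a)$, $\tau_j=\nu(j\pi/a)^2$ and $\mu_j=\tau_j+i\alpha$. We use the spaces
$$
\begin{array}{rcl}
H_m&=&\{X\in(L^2_zH^m_x)^3:\ \nabla_2\cdot\int_0^aU\,dz=0\},\\[3pt]
V_m&=&\{X\in H_m:\ \nabla X\in (L^2_zH^m_x)^9,\ X=0\text{ for }z\in\{0,a\}\}.
\end{array}
$$
The Hilbert space $V_m$ is called $\mathcal U^{m+1}$ in \cite{Nodet08}. An integer $m\ge2$ is fixed from now on. The next proposition follows by standard arguments from the global theory of \cite{CT,KZ,Giga}.

\begin{prpstn}\label{p:flow}
For each $X_0\in V_m$, problem (\ref{PE}), (\ref{BC}) has a unique solution $X\in\mathcal C([0,\infty);V_m)$ with $\partial_tX,\Delta X\in L^2_{loc}([0,\infty);L^2_zH^m_x)$. We have $X(t)\in V_r$ for all $r$ and all $t>0$. The map $X_0\mapsto e^{3\tau_1t/4}X$ is real analytic from $V_m$ to $\mathcal C_b([0,\infty);V_m)$. For each $z_0$, the map $(X_0,t,x)\mapsto U(t,x,z_0)$ is real analytic on $V_m\times(0,\infty)\times\T^2$.
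\end{prpstn}

Our first theorem holds for every thickness $a$.

\begin{thrm}\label{t:decay}
Let $W$ be the difference of two solutions of (\ref{PE}), (\ref{BC}), or a solution of these equations linearized about a solution, all data being in $V_m$. If $\|W(t)\|_{V_m}=O(e^{-\rho t})$ for every $\rho>0$, then $W\equiv0$.
\end{thrm}

Both statements are proven in section \ref{sec:long}.

\subsection{The observation operator and the cost function}

A float is released at $\xi_0\in\R^2$ in the plane $z=z_0$, with $0<z_0<a$. Traces of elements of $V_m$ on this plane lie in $H^{m+1/2}(\T^2)\subset\mathcal C^1(\T^2)$. Hence
\begin{equation}\label{float}
\xi'(t)=U(t,\xi(t),z_0),\qquad \xi(0)=\xi_0
\end{equation}
has a unique solution. The observation operator is $\mathcal G(t;X_0)=\xi(t)$. It is of class $\mathcal C^1$ in $X_0$. By proposition \ref{p:flow}, $\mathcal G(t;X_0)$ and its derivative $d\mathcal G(t;X_0)W_0$ in a direction $W_0\in V_m$ are analytic functions of $t>0$.

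Given $T>0$, data $d_1^N,\dots,d_N^N\in\R^2$, a background state $X_b\in V_m$ and a weight $\omega_N>0$, the cost function is
\begin{equation}\label{cost}
\mathcal J_N(Y_0)=\frac1{2N}\sum_{i=1}^N|\mathcal G(iT/N;Y_0)-d^N_i|^2+\frac{\omega_N}2\|Y_0-X_b\|_{V_m}^2 .
\end{equation}

\subsection{The identifiability problem and the main result}

\begin{prblm}\label{pb}
Does the trajectory $t\mapsto\mathcal G(t;X_0)$ determine $X_0$? Do the minimizers of $\mathcal J_N$ converge to $X_0$ as the data improve?
\end{prblm}

\begin{dfntn}
The \emph{inertial amplitude} of $X_0\in V_m$ is
$$c(X_0)=\lim_{t\to\infty}e^{\mu_1t}\int_\Omega(u+iv)(t,x,z)\,h_1(z)\,dx\,dz .$$
We denote by $\mathcal O$ the set of $X_0\in V_m$ such that $c(X_0)\ne0$ and $\nabla_2X_0\not\equiv0$.
\end{dfntn}

\begin{prpstn}\label{p:O}
The limit $c(X_0)$ exists. The set $\mathcal O$ is open and dense in $V_m$. It has full measure for every Gaussian measure whose support is $V_m$.
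\end{prpstn}

Our main result is the following.

\begin{thrm}\label{t:main}
There is a countable set $\mathcal A\subset(0,\infty)$, depending only on $\nu,\alpha,\beta,\gamma$, and for each $a\notin\mathcal A$ there is a countable set $\mathcal Z_a\subset(0,a)$, with the following property. Let $a\notin\mathcal A$, $z_0\notin\mathcal Z_a$, $\xi_0\in\R^2$ and $X_0\in\mathcal O$. Let $\mathcal T\subset(0,\infty)$ have an accumulation point in $(0,\infty)$.
\begin{enumerate}
\item[(i)] If $Y_0\in V_m$ and $\mathcal G(t;Y_0)=\mathcal G(t;X_0)$ for all $t\in\mathcal T$, then $Y_0=X_0$.
\item[(ii)] If $W_0\in V_m$ and $d\mathcal G(t;X_0)W_0=0$ for all $t\in\mathcal T$, then $W_0=0$.
\end{enumerate}
\end{thrm}

This is proven in section \ref{sec:ident}. Note that $Y_0$ need not belong to $\mathcal O$ or be close to $X_0$. In section \ref{sec:conv} we deduce the answer to the second question of problem \ref{pb}.

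\begin{thrm}\label{t:conv}
Let $a$, $z_0$, $\xi_0$ and $X_0$ be as in theorem \ref{t:main}.
\begin{enumerate}
\item[(i)] Assume that $\frac1N\sum_i|d_i^N-\mathcal G(iT/N;X_0)|^2\le\delta_N^2$, that $\omega_N\to0$ and that $\delta_N^2/\omega_N\to0$. Then $\mathcal J_N$ has minimizers in $V_m$, and every sequence of minimizers converges strongly in $V_m$ to $X_0$.
\item[(ii)] Let $(t_i)$ be distinct positive times with an accumulation point in $(0,\infty)$. Let $\mathcal B$ be a bounded subset of a finite-dimensional subspace of $V_m$. There are $N$ and $C$ such that
$$\|Y_0-X_0\|_{V_m}\le C\max_{i\le N}|\mathcal G(t_i;Y_0)-\mathcal G(t_i;X_0)|\qquad\text{for all }Y_0\in X_0+\mathcal B .$$
\end{enumerate}
\end{thrm}

\begin{rmrk}
The sets $\mathcal A$ and $\mathcal Z_a$ are not explicit. The set $\mathcal Z_a$ that we construct contains the rational multiples of $a$, as in the pointwise observation of the heat equation \cite{Dolecki}. We obtain no rate in theorem \ref{t:conv} (i). The proofs use the decay of the flow and do not cover wind-driven circulations.
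\end{rmrk}

\section{Long-time behaviour of the Primitive Equations}\label{sec:long}

We first prove propositions \ref{p:flow} and \ref{p:O}. Theorem \ref{t:decay} is then obtained in three steps: a lower bound for $W$ by an energy method, an estimate of the resolvent on vertical lines, and a comparison of the two.

\subsection{Abstract form and global solutions}\label{ss:abs}

Replacing $t$ by $\nu t$ and $(U,\theta)$ by $\nu^{-1}(U,\sqrt{\beta/\gamma}\,\theta)$, we assume from now on that $\nu=1$ and $\beta=\gamma$. The new constants do not depend on $a$. Let $P$ be the orthogonal projection of $L^2(\Omega)^3$ onto $H_0$. The PEs read
\begin{equation}\label{abs}
\partial_tX+LX+B(X,X)=0,\qquad L=A+K,
\end{equation}
where $A=-P\Delta$ with Dirichlet conditions, and
$$KX=P\Big(\alpha U^\perp+\beta\nabla_2\int_0^z\theta\,dz',\ \beta w\Big),\qquad B(X,Y)=P\big((U\cdot\nabla_2)Y+w\partial_zY\big).$$
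Here $U$ and $w$ are the velocities of $X$. In each $H_r$, the operator $A\ge\tau_1$ is self-adjoint with compact resolvent and form domain $V_r$. The operator $K$ is skew-symmetric and bounded from $V_r$ to $H_r$. So $L$ is sectorial, its spectrum lies in $\{\re\lambda\ge\tau_1\}$, and each half-plane $\{\re\lambda\le\rho\}$ contains finitely many eigenvalues. Spaces are complexified when needed. We use two known estimates:
\begin{equation}\label{bil}
\|B(X,Y)\|_{H_r}\le C\|X\|_{V_r}\|Y\|_{V_r}\qquad(r\ge2),
\end{equation}
\begin{equation}\label{bil0}
\|(U\cdot\nabla_2)g+w\partial_zg\|_{L^2}^2\le C\|U\|_{H^1}\|U\|_{H^2}\|g\|_{H^1}\|g\|_{H^2};
\end{equation}
see \cite[Proposition 3]{Nodet08} and \cite[Lemma 6.1]{Giga}.

The operator $L$ is the orthogonal sum of its restrictions $L_k$ to the fields $e^{ik\cdot x}\varphi(z)$, $k\in\Z^2$. Let $\mathbf e=(1,-i)$. The block $L_0$ is normal, with the orthogonal basis of eigenvectors
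\begin{equation}\label{L0}
(h_j\mathbf e,0),\quad(h_j\bar{\mathbf e},0),\quad(0,h_j),\qquad\text{and eigenvalues}\quad\mu_j,\quad\bar\mu_j,\quad\tau_j\qquad(j\ge1).
\end{equation}
For $k\neq0$ we set $s=|k|$ and write $\varphi=(u,v,\theta)$, where $u$ and $v$ now denote the components of the velocity along $k/s$ and $k^\perp/s$. The block space is $\mathfrak h=\{\varphi\in L^2(0,a)^3:\int_0^au=0\}$. Let $\Pi$ be the subtraction of the mean, and $If(z)=\int_0^zf$. Then $w=-isIu$ and
\begin{equation}\label{block}
\begin{array}{c}
L_k=s^2+A_z+K_s,\qquad K_s=\alpha J+sS,\qquad A_z\varphi=-(\Pi u'',v'',\theta''),\\[4pt]
J\varphi=(-\Pi v,u,0),\qquad S\varphi=i\beta(\Pi I\theta,0,-Iu).
\end{array}
\end{equation}
The operator $A_z$ is self-adjoint with domain $\mathfrak h\cap H^2\cap H^1_0$. The operators $J$ and $S$ are bounded and skew-adjoint.

\paragraph{Proof of proposition \ref{p:flow}.}
By (\ref{bil}), there is a unique local solution, which continues as long as it is bounded in $V_m$ \cite{Nodet08,Henry}. For $T\le\infty$ let $\mathcal X_T=L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$. In this proof $\|\cdot\|$ is the $L^2$ norm.

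We claim that if a solution on $[0,T)$ belongs to $\mathcal X_T$, then so do its horizontal derivatives of order at most $m$. Such a derivative $X'$ satisfies
$$\partial_tX'+AX'+B(X,X')+B(X',X)=F,$$
where $F$ consists of $-KX'$ and of products of derivatives of lower order. By induction on the order and (\ref{bil0}), $F\in L^2(0,T;L^2)$. Testing with $AX'$ gives
$$\frac d{dt}\|A^{1/2}X'\|^2+\|AX'\|^2\le C\|X\|_{H^1}^2\|X\|^2_{H^2}\|A^{1/2}X'\|^2+C\|F\|^2,$$
and Gronwall's lemma proves the claim.

Suppose that the maximal time $T$ is finite. The energy identity gives $X\in L^2(0,T;H^1)$. The Coriolis and buoyancy terms are thus a force in $L^2(0,T;L^2)$. For such a force and $H^1$ data satisfying (\ref{BC}), the momentum equations have a unique solution in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ \cite[Proposition 3.2(a)]{Giga}. Hence $U\in\mathcal X_T$. Testing the temperature equation with $-\Delta\theta$ and using (\ref{bil0}), we get $\theta\in\mathcal X_T$. By the claim $X$ is bounded in $V_m$, a contradiction. So $X$ is global. Since the domain of $A$ in $H_r$ is contained in $V_{r+1}$, restarting at positive times gives $X(t)\in V_r$ for all $r$.

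The function $y=\|A^{1/2}X\|^2$ is integrable on $(0,\infty)$, and
$$y'+\|AX\|^2\le Cy+Cy^{1/2}\|AX\|^2 .$$
Starting from a time $t$ at which $y(t)+\int_t^\infty y$ is small, we find that $y$ stays small and that $X\in\mathcal X_\infty$. By the claim $X\in L^2(0,\infty;V_m)$, so $X$ enters every neighbourhood of $0$ in $V_m$.

For $\rho<\tau_1$ we have $\|e^{-tL}\|_{H_m\to V_m}\le Ct^{-1/2}e^{-\rho t}$. The implicit function theorem, applied to Duhamel's formula, shows that $X_0\mapsto e^{3\tau_1t/4}X\in\mathcal C_b([0,\infty);V_m)$ is analytic near $0$. On bounded time intervals we use the parameter trick, as in \cite{Giga}. The function $\tilde X=X(\lambda t,x+tb,z)$ solves
$$\partial_t\tilde X+\lambda\big(L\tilde X+B(\tilde X,\tilde X)\big)-b\cdot\nabla_2\tilde X=0,\qquad \tilde X(0)=X_0 .$$
This equation is polynomial in $(\tilde X,\lambda,b)$. By (\ref{bil}) and Gronwall's lemma, its linearization is uniquely solvable in $H^1(0,T;H_m)\cap L^2(0,T;D(A))$. So $\tilde X\in\mathcal C([0,T];V_m)$ is analytic in $(X_0,\lambda,b)$ near $\lambda=1$, $b=0$. Both analyticity statements follow.
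\eproof

\paragraph{Proof of proposition \ref{p:O}.}
Let $\Phi(X)=\int_\Omega(u+iv)h_1$, with the Cartesian components $u,v$. Then $\Phi(LX)=\mu_1\Phi(X)$, so that
$$c(X_0)=\Phi(X_0)-\int_0^\infty e^{\mu_1t}\,\Phi(B(X,X))\,dt .$$
By proposition \ref{p:flow} and (\ref{bil}), the integral converges, $c$ is real analytic on $V_m$, and $dc(0)=\Phi\ne0$. In particular $\mathcal O$ is open.

Let $\Phi'\neq0$ be a continuous real linear form which vanishes on the states independent of $x$. The complement of $\mathcal O$ lies in the zero set of the non-zero analytic function $F=|c|^2\Phi'$. So $\mathcal O$ is dense. Given a Gaussian measure with full support, take a sequence $(Y_i)$ in its Cameron--Martin space which is dense in $V_m$. The zero set of $F$ is the union of the sets $\{F=0,\ F(\cdot+Y_i)\ne0\}$. The $i$-th set meets each line parallel to $Y_i$ in a discrete set, so it has measure zero.
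\eproof

\subsection{A lower bound}

In both cases of theorem \ref{t:decay}, there are solutions $X$, $Y$ of (\ref{abs}) such that
\begin{equation}\label{W}
\partial_tW+LW+B(Y,W)+B(W,X)=0,\qquad\text{with } W=Y-X\ \text{ or }\ Y=X .
\end{equation}
Thus $\partial_tW+LW=F$, where
\begin{equation}\label{F}
\|F(t)\|_{H_m}\le Ce^{-\tau_1t/2}\|W(t)\|_{V_m}\qquad(t\ge0).
\end{equation}
We use the classical method of the Dirichlet quotient \cite{AN}. The term $K$ is of first order and does not decay in time, so it needs a special estimate.

\begin{lmm}\label{l:comm}
There is $C$ such that, for all $s\ge1$, $\sigma\in\R$ and $\varphi\in D(A_z)$,
$$|\re\langle K_s\varphi,(A_z-\sigma)\varphi\rangle|\le\tfrac12\|(A_z-\sigma)\varphi\|^2+Cs^{8/5}\|\varphi\|^2 .$$
\end{lmm}

\bproof
For $M\ge1$ let $Q$ be the spectral projection of $A_z$ on $[0,M]$. Let $g\in\mathfrak h\cap H^1$ with $\|g\|_{H^1}\le1$. Cut $g$ off in boundary layers of width $aM^{-1/2}/4$, and correct the mean of the first component with a fixed bump function. This gives $\tilde g\in\mathfrak h\cap H^1_0$ with $\|g-\tilde g\|\le CM^{-1/4}$ and $\|A_z^{1/2}\tilde g\|\le CM^{1/4}$. Hence
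$$\|(1-Q)g\|\le CM^{-1/4},\qquad\|A_zQg\|\le CM^{3/4}.$$
Now $S$ is skew-adjoint and bounded from $\mathfrak h$ to $\mathfrak h\cap H^1$. Therefore $S_M=QSQ$ satisfies $\|S-S_M\|\le CM^{-1/4}$ and $\|A_zS_M\|\le CM^{3/4}$. As $S_M$ is skew-adjoint,
$$\re\langle S_M\varphi,(A_z-\sigma)\varphi\rangle=\re\langle A_zS_M\varphi,\varphi\rangle .$$
We treat $\alpha J+s(S-S_M)$ by Young's inequality. The quantity to be estimated is then at most
$$\tfrac12\|(A_z-\sigma)\varphi\|^2+C\big(1+s^2M^{-1/2}+sM^{3/4}\big)\|\varphi\|^2,$$
and we take $M=s^{4/5}$.
\eproof

\begin{prpstn}\label{p:lower}
If $W(0)\ne0$, there is $C$ such that $\|W(t)\|_{H_m}\ge e^{-C(1+t)^6}$ for all $t\ge0$.
\end{prpstn}

\bproof
We work in $H_m$, on the maximal interval starting at $0$ on which $W\neq0$. Let $\psi=W/\|W\|$ and $\Lambda=\langle A\psi,\psi\rangle\ge\tau_1$. Then
$$\tfrac12\Lambda'=-\|(A-\Lambda)\psi\|^2-\re\langle K\psi,(A-\Lambda)\psi\rangle+\re\langle F/\|W\|,(A-\Lambda)\psi\rangle .$$
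We apply lemma \ref{l:comm} in each block $k\ne0$, with $\sigma=\Lambda-|k|^2$. In the block $k=0$ the operator $K$ is bounded. By H\"older's inequality, $\sum_k|k|^{8/5}\|\psi_k\|^2\le\Lambda^{4/5}$. With (\ref{F}) we get
$$\Lambda'\le C\Lambda^{4/5}+Ce^{-\tau_1t}\Lambda .$$
So $\Lambda^{1/5}\le C(1+t)$. Finally $(\log\|W\|)'\ge-\Lambda-C\Lambda^{1/2}\ge-C(1+t)^5$. This gives the bound, and shows that the interval is $[0,\infty)$.
\eproof

\subsection{Estimation of the resolvent}

\begin{prpstn}\label{p:res}
Let $0<\varepsilon\le1$. There is $C$ such that, for all large $\rho$, some $\rho'\in[\rho,\rho+\varepsilon]$ satisfies
$$\sup_{\re\lambda=\rho'}\|(L-\lambda)^{-1}\|_{H_m\to V_m}\le\exp\big(C\rho^{1/6}\log^2\rho\big).$$
\end{prpstn}

\bproof
Since $\|A^{1/2}X\|^2=\re\langle(L-\lambda)X,X\rangle+\rho'\|X\|^2$, it is enough to bound the resolvent from $H_m$ to $H_m$, block by block. For $k\ne0$ write $L_k=s^2+T_s$. The numerical range of $T_s=A_z+K_s$ lies in $\{\re\lambda\ge0,\ |\im\lambda|\le C_0s\}$, and the resolvent has norm at most $1$ at distance $1$ or more from this set. So we only have to study $(T_s-\lambda)^{-1}$ for $1\le s^2\le\rho+2$ and $\lambda$ in
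$$\mathcal R_s=\{-1\le\re\lambda\le\rho+1,\ |\im\lambda|\le C_0s+1\}.$$

\emph{Step 1: reduction to a $4\times4$ matrix.} We compare with free-slip conditions, by a resolvent formula of Krein type. Let $\mathfrak v=\{\varphi\in\mathfrak h\cap H^1:\theta(0)=\theta(a)=0\}$ and $\Gamma\varphi=(u(0),v(0),u(a),v(a))$. The operator $T_s$ is associated with the restriction to $\ker\Gamma$ of the form $\mathfrak t(\varphi,\psi)=\langle\varphi',\psi'\rangle+\langle K_s\varphi,\psi\rangle$ on $\mathfrak v$.

For $j\ge1$, the fields $(b_1\cos\frac{j\pi z}a,b_2\cos\frac{j\pi z}a,b_3\sin\frac{j\pi z}a)$ form a space invariant under $K_s$. On it $K_s$ has the eigenvalues $0$ and $\pm i\varpi_j$, with $\varpi_j=(\alpha^2+\beta^2s^2/\tau_j)^{1/2}$. Also $K_s(0,1,0)=0$. We obtain an orthonormal basis $(f_{j,\epsilon})$ of $\mathfrak h$ such that
$$\mathfrak t(\varphi,f_{j,\epsilon})=\lambda_{j,\epsilon}\langle\varphi,f_{j,\epsilon}\rangle\quad(\varphi\in\mathfrak v),\qquad\lambda_{j,\epsilon}=\tau_j+i\epsilon\varpi_j .$$
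Here $\epsilon\in\{0,\pm1\}$ for $j\ge1$, and there is one more vector $f_{0,0}$, with $\lambda_{0,0}=0$. Expansions of elements of $\mathfrak v$ in this basis converge in $H^1$. The vectors $g_{j,\epsilon}=\Gamma f_{j,\epsilon}\in\C^4$ are bounded. Since $\cos j\pi=(-1)^j$,
\begin{equation}\label{pair}
\sum_\epsilon\big(g_{j,\epsilon}g_{j,\epsilon}^*+g_{j+1,\epsilon}g_{j+1,\epsilon}^*\big)=\frac4a\,\mathrm{Id}\qquad(j\ge1).
\end{equation}
Define
$$\mathsf M(\lambda)=\sum_{j,\epsilon}\frac{g_{j,\epsilon}g_{j,\epsilon}^*}{\lambda_{j,\epsilon}-\lambda},\qquad\Theta(\lambda)=\sum_{j,\epsilon}\frac1{|\lambda_{j,\epsilon}-\lambda|}.$$
Let $(T_s-\lambda)\varphi=F$. The functional $\mathfrak t(\varphi,\cdot)-\langle\lambda\varphi+F,\cdot\rangle$ vanishes on $\ker\Gamma$, so it equals $\langle\chi,\Gamma\,\cdot\rangle$ for some $\chi\in\C^4$. In coordinates, $(\lambda_{j,\epsilon}-\lambda)\varphi_{j,\epsilon}=F_{j,\epsilon}+g_{j,\epsilon}^*\chi$. The condition $\Gamma\varphi=0$ becomes $\mathsf M(\lambda)\chi=-\sum F_{j,\epsilon}g_{j,\epsilon}/(\lambda_{j,\epsilon}-\lambda)$. So, whenever $\mathsf M(\lambda)$ is defined and invertible,
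\begin{equation}\label{krein}
\|(T_s-\lambda)^{-1}\|\le\Theta(\lambda)+C\,\Theta(\lambda)^2\,\|\mathsf M(\lambda)^{-1}\| .
\end{equation}

\emph{Step 2: points where $\mathsf M$ is invertible.} Let $\lambda_*=\sigma+iy\in\mathcal R_s$. We find a centre $\lambda_0$ and a radius $r=|\lambda_*-\lambda_0|+1\le C\rho$ such that:
\begin{itemize}
\item[-] $\|\mathsf M(\lambda_0)^{-1}\|\le\rho^C$, and $|\lambda_{j,\epsilon}-\lambda_0|\ge\frac12$ for all $j,\epsilon$;
\item[-] the disc $\mathbb D(\lambda_0,5r)$ contains at most $Cs^{1/3}$ of the $\lambda_{j,\epsilon}$.
\end{itemize}

If $\sigma\le s^{2/3}$, take $\lambda_0=-1+iy$. All the weights $(\lambda_{j,\epsilon}-\lambda_0)^{-1}$ have positive real part. Keeping $j=1,2$ and using (\ref{pair}), we get $\re\mathsf M(\lambda_0)\ge cs^{-2}$. The second property holds because $r\le3s^{2/3}$.

If $\sigma>s^{2/3}$, assume $y\ge0$; the other case is symmetric. Take $\lambda_0=\sigma+iy_0$, where
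$$y_0=y+C_1(s\sigma^{-1/2}+\sigma^{1/2})$$
and $C_1$ is a large constant. The number of $j$ with $|\tau_j-\sigma|\le5r$ is at most $C(1+r\sigma^{-1/2})\le Cs^{1/3}$. The imaginary parts of the weights are $(y_0-\epsilon\varpi_j)/|\lambda_{j,\epsilon}-\lambda_0|^2$. For large $C_1$ we have $y_0\ge4|\alpha|$, and $\varpi_j\le y_0/2$ whenever $\tau_j\ge\sigma/2$. In particular $|\lambda_{j,\epsilon}-\lambda_0|\ge\frac12$ for all $j,\epsilon$.

A negative imaginary part requires $\varpi_j>y_0$, hence $\tau_j<\sigma/2$ and $1\le j\le Cs/y_0$. Each of these is at least $-2/\sigma$. On the other hand, the indices with $\sigma\le\tau_j\le\sigma+y_0$ give imaginary parts at least $1/(7y_0)$. For large $C_1$ they include at least $cy_0(\sigma+y_0)^{-1/2}$ disjoint pairs of consecutive indices. By (\ref{pair}),
$$\im\mathsf M(\lambda_0)\ge\frac c{\sqrt{\sigma+y_0}}-\frac{Cs}{\sigma y_0},$$
where $c$ and $C$ do not depend on $C_1$. As $\sigma>s^{2/3}$,
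$$\frac{s\sqrt{\sigma+y_0}}{\sigma y_0}\le\frac s{\sigma^{1/2}y_0}+\frac s{\sigma y_0^{1/2}}\le C_1^{-1}+C_1^{-1/2}.$$
So $\im\mathsf M(\lambda_0)\ge\frac c2(\sigma+y_0)^{-1/2}$ for large $C_1$, and the first property follows.

\emph{Step 3: minimum modulus.} Put $n=\rho^{1/6}$. Let $\pi(\lambda)$ be the product of the factors $\lambda_{j,\epsilon}-\lambda$ with $\lambda_{j,\epsilon}\in\mathbb D(\lambda_0,5r)$. There are at most $Cn$ of them. The matrix $\pi\mathsf M$ is holomorphic in this disc and bounded by $\rho^{Cn}$ on $\mathbb D(\lambda_0,4r)$. Its determinant $\mathsf d$ satisfies $|\mathsf d(\lambda_0)|\ge\rho^{-Cn}$. By Jensen's formula, $\mathsf d$ has at most $Cn\log\rho$ zeros in $\mathbb D(\lambda_0,2r)$. We divide $\mathsf d$ by their Blaschke product and apply Harnack's inequality. This gives
$$|\mathsf d(\lambda)|\ge\rho^{-Cn}\Big(\frac{\rho^{-4}}{4r}\Big)^{Cn\log\rho}$$
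for $\lambda\in\mathbb D(\lambda_0,r)$ at distance at least $\rho^{-4}$ from these zeros. If $\lambda$ is also at distance at least $\rho^{-4}$ from the zeros of $\pi$, Cramer's rule and (\ref{krein}) give
$$\|(T_s-\lambda)^{-1}\|\le\exp(Cn\log^2\rho).$$

Cover each $\mathcal R_s$ by $O(\rho^{3/2})$ discs $\mathbb D(\lambda_*,1)\subset\mathbb D(\lambda_0,r)$. There are $O(\rho)$ values of $s$, so there are $O(\rho^3)$ zeros $\lambda$ to avoid in all. We choose $\rho'\in[\rho,\rho+\varepsilon]$ at distance at least $\rho^{-4}$ from all the corresponding numbers $s^2+\re\lambda$, and from the $\tau_j$. The last condition takes care of the normal block $L_0$.
\eproof

\subsection{End of the proof of theorem \ref{t:decay}}

Assume that $\mathcal N(\rho)=\|e^{\rho t}W\|_{L^2(0,\infty;V_m)}$ is finite for all $\rho$. Let $\varepsilon=\min(1,\tau_1/4)$. For large $j$, let $\rho_j\in[j\varepsilon,(j+1)\varepsilon]$ be given by proposition \ref{p:res}. Then $\rho_j-\tau_1/2\le\rho_{j-1}$.

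Let $\chi(t)$ be smooth, equal to $0$ for $t\le\frac12$ and to $1$ for $t\ge1$. We have
$$(\partial_t+L-\rho_j)(e^{\rho_jt}\chi W)=e^{\rho_jt}(\chi F+\chi'W).$$
The Fourier transform in $t$, Plancherel's identity and (\ref{F}) give
$$\mathcal N(\rho_j)\le\exp(Cj^{1/6}\log^2j)\,\big(\mathcal N(\rho_{j-1})+e^{\rho_j}\big).$$
By iteration, $\log\mathcal N(\rho_j)\le Cj^{7/6}\log^2j$.

Suppose that $W(0)\ne0$. We use proposition \ref{p:lower} on $[t,t+1]$, with $t$ a small multiple of $\rho_j^{1/5}$, and get $\log\mathcal N(\rho_j)\ge cj^{6/5}$ for large $j$. This is impossible because $\frac65>\frac76$. So $W(0)=0$, and $W\equiv0$ by uniqueness.
\eproof

\section{Identifiability of the initial state}\label{sec:ident}

We prove theorem \ref{t:main} in four steps. We expand the flow and the trajectory for large times. We choose $a$ so that the terms can be sorted by horizontal wave number. We solve a linear problem for waves carried by an inertial oscillation. Finally we reduce the theorem to that problem. We write $U[W]$ for the velocity part of a field $W$.

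\subsection{Asymptotic expansions}

Let $\Sigma$ be the set of finite non-empty sums of eigenvalues of $L$. Each half-plane $\{\re\kappa\le\rho\}$ contains finitely many of its points. A \emph{formal series} is an expression
$$\hat f=\sum_{\kappa\in\Sigma}f_\kappa(t)e^{-\kappa t},$$
where the $f_\kappa$ are polynomials. We say that $\kappa$ \emph{occurs} in $\hat f$ if $f_\kappa\ne0$. We say that $\hat f$ is the expansion of $f$ if, for every $\rho$, $f$ differs from the partial sum over $\re\kappa\le\rho$ by $O(e^{-\rho t})$ as $t\to\infty$. Expansions are unique. The next proposition adapts \cite{FS,Hoang}.

\begin{prpstn}\label{p:exp}
Let $X,Y,W$ be as in (\ref{W}), and let $\xi$ be the trajectory associated with $X$. Then $X,Y,W$ have expansions in every $V_r$, which solve (\ref{abs}) and (\ref{W}) term by term. The limit $\xi_\infty=\lim_{t\to\infty}\xi(t)$ exists, and $\eta=\xi-\xi_\infty$ has an expansion $\hat\eta$. The expansion of $U[W](t,\xi(t),z_0)$ is
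\begin{equation}\label{taylor}
\sum_{\delta\in\mathbb N^2}\frac{\hat\eta^{\,\delta}}{\delta!}\,\partial_x^\delta U[\hat W](t,\xi_\infty,z_0).
\end{equation}
The same formula with $\hat X$ in place of $\hat W$ gives $\partial_t\hat\eta$.
\end{prpstn}

\bproof
Call \emph{finite sum} a formal series with finitely many terms. Let $r\ge2$, and let $\rho>0$ not be the real part of an eigenvalue. Suppose that $\partial_tf+Lf=F$ for $t\ge1$, where $F$ is a finite sum plus $O(e^{-\rho t})$ in $H_r$. We claim that $f$ is a finite sum plus $O(e^{-\rho t})$ in $V_r$.

Each term $F_\kappa(t)e^{-\kappa t}$ has a particular solution of the same form, because $L-\kappa$ is the direct sum of an invertible operator and a nilpotent matrix. To treat the remainder, split the spectrum along $\re\lambda=\rho$. On the finite-dimensional part, integration from $+\infty$ gives a solution which is $O(e^{-\rho t})$, and the homogeneous solutions are finite sums. On the other part $\|e^{-tL}\|_{H_r\to V_r}\le Ct^{-1/2}e^{-\rho't}$ with $\rho'>\rho$, and we use Duhamel's formula. This proves the claim. The finite sum obtained solves the equation with the finite sum in $F$ as right hand side.

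Now $X,Y,W$ are $O(e^{-\tau_1t/2})$ in $V_r$, by proposition \ref{p:flow} applied from time $1$. If they are finite sums up to $O(e^{-\rho t})$, then by (\ref{bil}) the bilinear terms are finite sums up to $O(e^{-(\rho+\tau_1/2)t})$. Induction gives the expansions and the formal equations.

In particular $U[X](t,\cdot,z_0)$ and $U[W](t,\cdot,z_0)$ have expansions in every $\mathcal C^r(\T^2)$. By (\ref{float}), $\xi_\infty$ exists and $\eta=O(e^{-\tau_1t/2})$. If $\eta$ is a finite sum up to $O(e^{-\rho t})$, Taylor's formula at $\xi_\infty$ shows that $\eta'$ is a finite sum up to $O(e^{-(\rho+\tau_1/2)t})$. Integrating from $+\infty$, the same is true of $\eta$. This gives $\hat\eta$, and Taylor's formula gives (\ref{taylor}).
\eproof

\subsection{Choice of the thickness}

\begin{prpstn}\label{p:a}
For all $a$ outside a countable set $\mathcal A$, the following properties hold.
\begin{itemize}
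\item[(H1)] For $k\ne0$, every eigenvalue of $L_k$ is algebraically simple.
\item[(H2)] If a finite sum $\sum n_i\lambda_i$ vanishes, with $n_i\in\Z$ and $\lambda_i\in\spec L_{k_i}$, then $\sum n_i|k_i|^2=0$.
\end{itemize}
\end{prpstn}

\bproof
Rescale $(0,a)$ to $(0,1)$. The operator $a^2(L_k-s^2)$ becomes
$$\tilde T_k(a)=A_z+a^2\alpha J+a^3sS,$$
where $A_z,J,S$ are now those of the unit interval. For $k=0$ the formula is the same, without $\Pi$ and without the constraint on $u$. For $k\ne0$, the eigenvalues of $A_z$ on the components $v$ and $\theta$ are $(j\pi)^2$, with eigenfunctions $h_j=\sin j\pi z$. On the component $u$ they are $(2j\pi)^2$, with eigenfunctions $h_{2j}$, and $(2y)^2$ for $\tan y=y>0$, with eigenfunctions $\cos(y(2z-1))-\cos y$. The numbers $(2y)^2$ are different from all the $(j\pi)^2$.

The spectrum of $A_z$ has arbitrarily long gaps. Fix $a_1>0$. A circle centred at $0$ which passes through the middle of a long gap lies in the resolvent set of $\tilde T_k(a)$ for all complex $|a|<a_1$. The eigenvalues inside it are the roots of a monic polynomial whose coefficients are holomorphic in $a$ \cite[Chapter VII]{Kato}. Countably many such polynomials account for all $k$, all $a>0$ and all eigenvalues. In each case below it is therefore enough to show that a certain holomorphic function does not vanish for small $a>0$.

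\emph{Proof of (H2).} Fix $(n_i,k_i)$ with $n=\sum n_i|k_i|^2\ne0$, and one polynomial for each $i$. The product of $a^2n+\sum n_if_i$ over all choices of roots $f_i$ is holomorphic in $a$. For small real $a$, each root $f$ is within $O(a^2)$ of some $\sigma\in\spec A_z$, and a unit eigenvector satisfies $\|(A_z-\sigma)\varphi\|=O(a^2)$. As $\sigma$ is isolated and the perturbation is skew-adjoint,
$$|\re f-\sigma|=|\langle(A_z-\sigma)\varphi,\varphi\rangle|\le C\|(A_z-\sigma)\varphi\|^2=O(a^4).$$
So each factor has real part $\sum n_i\sigma_i+a^2n+O(a^4)$. This is not zero for small $a>0$.

\emph{Proof of (H1).} The discriminant is holomorphic, so we show that the roots are simple for small $a>0$. The eigenvalues $(2y)^2$ of $A_z$ are simple. For even $j$, the eigenvalue $(j\pi)^2$ is triple, and the compression of $J$ to the eigenspace has eigenvalues $0,\pm i$. So it splits at order $a^2$.

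For odd $j$, put $b=j\pi$. The eigenvalue $b^2$ is double, with eigenvectors $(0,h_j,0)$ and $(0,0,h_j)$. They have opposite parities under the symmetry $(u,v,\theta)(z)\mapsto(u,v,-\theta)(1-z)$, which commutes with $\tilde T_k(a)$. So each is perturbed as a simple eigenvector. The first order terms vanish. Since $J(0,0,h_j)=0$, the second eigenvector gives $b^2+O(a^6)$. The first gives $b^2+2\alpha^2a^4\int_0^1uh_j+O(a^6)$, where $u\in H^1_0$ has mean zero and $-\Pi u''-b^2u=\Pi h_j$. Explicitly,
$$u=\frac{(z-\frac12)\cos bz}{2b}+\frac1{4b}+\Big(\frac1{2b^2}-\frac18\Big)\sin bz,\qquad\int_0^1uh_j\,dz=\frac{10-b^2}{16\,b^2}\ne0 .$$
So this eigenvalue splits at order $a^4$.
\eproof

From now on $a\notin\mathcal A$. If $\kappa=\sum\lambda_i\in\Sigma$ with $\lambda_i\in\spec L_{k_i}$, we call $\sum|k_i|^2$ the \emph{grade} of $\kappa$. By (H2) the grade is well defined and additive. We denote by $f^{[n]}$ the part of a formal series $\hat f$ whose exponents have grade $n$.

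\subsection{Waves carried by an inertial oscillation}

Write $\mu=\mu_1$ and $h=h_1$. Fix integers $n,q\ge1$ and $\kappa\in\C$. For $|k|^2=n$ let $b_k=ik\cdot\mathbf e=i(k_1-ik_2)$. Note that $|b_k-b_{k'}|\ge1$ for $k\ne k'$. On the block $k$, the maps
$$\varphi\mapsto B((h\mathbf e,0),\varphi)+B(\varphi,(h\mathbf e,0))\qquad\text{and}\qquad\varphi\mapsto B(\varphi,(0,h_q))$$
are the bounded operators
$$G_k\varphi=b_k\big(\Pi(hu-h'Iu),\ hv+ih'Iu,\ h\theta\big),\qquad N_k\varphi=(0,\,0,\,-is\,h_q'\,Iu).$$
Let $\mathcal E_k$ be the space of sequences $(Z_j,D_j)_{j\ge0}$ of polynomials in $t$, with coefficients in $D(A_z)$, such that
\begin{equation}\label{model}
\left\{\begin{array}{l}
(\partial_t+L_k-\kappa-j\mu+\tau_q)Z_j+G_kZ_{j-1}=0,\\[3pt]
(\partial_t+L_k-\kappa-j\mu)D_j+G_kD_{j-1}+N_kZ_j=0,
\end{array}\right.
\end{equation}
where $Z_{-1}=D_{-1}=0$. In the application, $D$ is a part of the difference of two flows. The term $N_kZ$ describes how a wave $Z$ feels an error $h_q$ in the vertical temperature profile.

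\begin{prpstn}\label{p:key}
The following holds for all but finitely many $z\in(0,a)$. Let $(Z^k,D^k)\in\mathcal E_k$ for each $k$ with $|k|^2=n$. Assume that
\begin{equation}\label{obs}
\sum_{|k|^2=n}\exp\Big(-\frac{b_kh(z)}\mu\,\zeta\Big)\sum_{j\ge0}U[D^k_j](t,z)\,\zeta^j=0
\end{equation}
as a formal power series in $\zeta$ with polynomial coefficients in $t$. Then all the $(Z^k,D^k)$ vanish.
\end{prpstn}

\bproof
We first prove the conclusion for one complex value of $z$.

\emph{Step 1: the spaces $\mathcal E_k$ have finite dimension.} For each $\lambda$, the polynomial solutions of $(\partial_t+L_k-\lambda)\varphi=0$ take their values in the generalized eigenspace. By (H1) they are constant, and form a space of dimension at most $1$.

The numerical range of $L_k$ has bounded imaginary part, and $\im\mu=\alpha\neq0$. So, for $j$ larger than some $j_0$, the resolvent of $L_k$ at $\kappa+j\mu$ and at $\kappa+j\mu-\tau_q$ exists and has norm at most $C/j$. For these $j$, system (\ref{model}) determines $(Z_j,D_j)$ from $(Z_{j-1},D_{j-1})$ without raising the degree in $t$. Hence $\mathcal E_k$ has finite dimension and the degrees are bounded. Moreover there is $R>0$ such that every element of every $\mathcal E_k$ satisfies, for some $C$,
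\begin{equation}\label{fact}
\|Z_j\|+\|D_j\|\le CR^j/j!\,.
\end{equation}
Here the norm of a polynomial is the sum of the $L^2$ norms of its coefficients.

\emph{Step 2: the growth in $j$ is the same at complex depths.} We remove $\Pi$ from (\ref{model}) by reintroducing the pressure $p$, with $p'=\beta\theta$. Let $\Psi_j(z)$ be the vector of all coefficients in $t$ of the components of $Z_j$ and $D_j$. Let $\Xi_j(z)$ be the vector of the corresponding functions $Iu$ and $p$. Then (\ref{model}) takes the form
$$\Psi_j''=(c_0-j\mu)\Psi_j+c_1\Xi_j+c_2\Psi_{j-1}+c_3\Xi_{j-1},\qquad\Xi_j'=c_4\Psi_j,$$
where the matrices $c_i(z)$ are entire and independent of $j$. By induction on $j$, the functions $\Psi_j$ and $\Xi_j$ are entire. By (\ref{model}) and (\ref{fact}), $\|\Psi_j\|_{H^2(0,a)}+\|\Xi_j\|_{H^1(0,a)}\le C(1+j)R^j/j!$. The same bound thus holds for $\Psi_j(0)$, $\Psi'_j(0)$ and $\Xi_j(0)$.

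Fix $l\ge1$, and set $y_j=j!\,R^{-j}(\Psi_j,\,l^{-1/2}\Psi_j',\,\Xi_j)$ for $0\le j\le l$, with $y_{-1}=0$. On the segment $[0,z]\subset\C$ we have
$$|y_j'|\le C_z\sqrt l\,(|y_j|+|y_{j-1}|),$$
where $C_z$ does not depend on $j$ or $l$. Gronwall's lemma, applied to $\max_{j\le l}|y_j|$, gives $|y_l(z)|\le C(1+l)e^{2C_z\sqrt l}$. Therefore
\begin{equation}\label{type}
|\Psi_l(z)|\le C'_z\,(2R)^l/l!\qquad\text{for all }z\in\C\text{ and all }l .
\end{equation}
The important point is that $R$ does not depend on $z$.

\emph{Step 3: one wave vector.} We show that, for $z$ outside a countable subset of $\C$, an element of $\mathcal E_k$ vanishes if $U[D_j](\cdot,z)=0$ for all $j$. The first two components of $(L_k-\lambda)\varphi=0$ are
\begin{equation}\label{mom}
\Pi\big(-u''+(s^2-\lambda)u-\alpha v+i\beta sI\theta\big)=0,\qquad -v''+(s^2-\lambda)v+\alpha u=0 .
\end{equation}
We need three facts about solutions $\varphi\in D(A_z)$ of (\ref{mom}).
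\begin{itemize}
\item[(a)] If $v=0$, then $\varphi=0$. Indeed the second equation gives $u=0$, and the first gives $\theta=0$.
\item[(b)] If $u=0$, then $\varphi=0$. Indeed the first equation gives $\alpha v'=i\beta s\theta$, so $v(0)=v'(0)=0$. The second equation then gives $v=0$.
\item[(c)] If $\varphi_1,\varphi_2$ are linearly independent analytic solutions with the same $\lambda$, then $u_1v_2-u_2v_1\not\equiv0$. Indeed $(v_1'v_2-v_2'v_1)'=\alpha(u_1v_2-u_2v_1)$, and the Wronskian vanishes at $0$. If it vanished identically, $v_1$ and $v_2$ would be linearly dependent, contrary to (a).
\end{itemize}
Fix $j$, and consider the elements of $\mathcal E_k$ whose terms of index less than $j$ vanish. By step 1, their pairs $(Z_j,D_j)$ form a space of dimension at most $2$, and $Z_j$ is zero or an eigenvector. If $D_j=0$, then $N_kZ_j=0$, so the component $u$ of $Z_j$ vanishes, and $Z_j=0$ by (b).

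For $d\ge0$, let $\mathcal F_{j,d}$ be the space of the coefficients of $t^d$ in those $D_j$ which have degree at most $d$. It has dimension at most $2$. Its elements are entire solutions of (\ref{mom}) with $\lambda=\kappa+j\mu$, because $N_k$ acts only in the temperature equation. By (a) and (c), the map $\varphi\mapsto(u(z),v(z))$ is injective on $\mathcal F_{j,d}$ for $z$ outside a discrete subset of $\C$. We exclude these sets for all $j$ and $d$. Now take a non-zero element of $\mathcal E_k$, and let $j$ be the index of its first non-zero term. Then $D_j\ne0$, and its leading coefficient lies in some $\mathcal F_{j,d}$. So $U[D_j](\cdot,z)\ne0$.

\emph{Step 4: separation of the wave vectors.} Since $h$ is unbounded on $\C$, we can choose $z\in\C$ outside the countable sets of step 3 with $|h(z)|>4R|\mu|$. Let $a_k=-b_kh(z)/\mu$. The closed discs with centres $a_k$ and radius $2R$ are disjoint.

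Assume (\ref{obs}). Taking one Cartesian component and one power of $t$, we get $\sum_ke^{a_k\zeta}g_k(\zeta)=0$. By (\ref{type}), $g_k=\sum_jg_{k,j}\zeta^j$ with $|g_{k,j}|\le C(2R)^j/j!$. We use the classical Borel transform \cite[Chapter 5]{Boas},
$$\tilde g_k(\sigma)=\sum_jj!\,g_{k,j}\,\sigma^{-j-1}.$$
It is holomorphic for $|\sigma|>2R$ and vanishes at infinity. For large real $\sigma$ it is the Laplace transform of $g_k$. Hence $\sum_k\tilde g_k(\sigma-a_k)=0$ for large real $\sigma$, and so on the whole complement of the discs, which is connected. Each term of this sum equals minus the sum of the others, so it extends holomorphically across its own disc. By Liouville's theorem it vanishes. Thus $U[D^k_j](\cdot,z)=0$ for all $k$ and $j$, and step 3 gives $(Z^k,D^k)=0$.

\emph{Step 5: return to real depths.} The coefficients of (\ref{obs}) are countably many linear forms on the finite-dimensional space $\bigoplus_k\mathcal E_k$. They are entire functions of $z$. By step 4 they have no common non-zero null vector at one point $z$. So some maximal minor is a non-zero entire function, and it has finitely many zeros in $[0,a]$.
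\eproof

We define $\mathcal Z_a$ as the union of $a\mathbb Q\cap(0,a)$ and of the exceptional sets of proposition \ref{p:key}, for all $n,q\ge1$ and $\kappa\in\Sigma$. It is countable, and it depends neither on $X_0$ nor on $\xi_0$.

\subsection{End of the proof of theorem \ref{t:main}}

Let $\xi$ be the trajectory associated with $X$. In case (i), the two trajectories coincide for all $t>0$ by analyticity, and we set $W=Y-X$. In case (ii), let $Y=X$ and let $W$ solve (\ref{W}) with $W(0)=W_0$. The function $\psi(t)=d\mathcal G(t;X_0)W_0$ vanishes for all $t>0$ by analyticity, and $\psi'=(\psi\cdot\nabla_2)U[X]+U[W]$ along $\xi$. In both cases
$$U[W](t,\xi(t),z_0)=0\qquad(t>0),$$
so the formal series (\ref{taylor}) is zero. Suppose that $W(0)\ne0$. By theorem \ref{t:decay}, $\hat W\ne0$. We derive a contradiction.

\emph{Step 1: grade zero.} An exponent of grade zero is not an eigenvalue of any $L_k$ with $k\neq0$. Moreover $B$ vanishes on pairs of fields independent of $x$. By induction on the real part of the exponent, $X^{[0]}$, $Y^{[0]}$ and $W^{[0]}$ are independent of $x$ and are annihilated by $\partial_t+L_0$. By (\ref{L0}), and since $X$ is real,
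$$X^{[0]}=\sum_{j\ge1}h_j(z)\big(c_je^{-\mu_jt}\mathbf e+\bar c_je^{-\bar\mu_jt}\bar{\mathbf e},\ \vartheta_je^{-\tau_jt}\big)$$
with constants $c_j,\vartheta_j$. The series $Y^{[0]}$ and $W^{[0]}$ have the same form. We have $c(X_0)=4\pi^2a\,c_1$, so $c_1\ne0$. By proposition \ref{p:exp},
$$\eta^{[0]}=-\sum_{j\ge1}h_j(z_0)\Big(\frac{c_j}{\mu_j}e^{-\mu_jt}\mathbf e+\frac{\bar c_j}{\bar\mu_j}e^{-\bar\mu_jt}\bar{\mathbf e}\Big).$$
The part of grade zero of (\ref{taylor}) is $U[W^{[0]}](t,z_0)$. As $z_0/a$ is irrational, no $h_j(z_0)$ vanishes. Hence $U[W^{[0]}]=0$, that is,
$$W^{[0]}=\Big(0,\ \sum_j\delta_je^{-\tau_jt}h_j\Big).$$
In particular $X^{[0]}$ and $Y^{[0]}$ have the same velocity.

\emph{Step 2: the first positive grade.} We distinguish two cases.
\begin{itemize}
\item[-] If $W^{[0]}=0$, let $n\ge1$ be the least grade with $W^{[n]}\ne0$. Set $\tilde Z=0$ and $q=1$.
\item[-] If $W^{[0]}\ne0$, let $q$ be the least index with $\delta_q\ne0$. Some positive grade occurs in $\hat X$. Otherwise $X$ and its horizontal translates would have the same expansion, so they would coincide by theorem \ref{t:decay}, contrary to $\nabla_2X_0\not\equiv0$. Let $n$ be the least positive grade which occurs in $\hat X$, $\hat Y$ or $\hat W$. Set $\tilde Z=Y^{[n]}$.
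\end{itemize}
Let $\tilde D=W^{[n]}$. In both cases $(\tilde Z,\tilde D)\neq0$; in the second case this is because $X=Y-W$ or $X=Y$. Since $W^{[0]}$ has no velocity, $B(W^{[0]},\cdot)=0$. The parts of grade $n$ of (\ref{abs}) and (\ref{W}) therefore give
\begin{equation}\label{graded}
\left\{\begin{array}{l}
(\partial_t+L)\tilde Z+B(Y^{[0]},\tilde Z)+B(\tilde Z,Y^{[0]})=0,\\[3pt]
(\partial_t+L)\tilde D+B(Y^{[0]},\tilde D)+B(\tilde D,X^{[0]})+B(\tilde Z,W^{[0]})=0 .
\end{array}\right.
\end{equation}
These linear equations do not couple different $k$. Let $\tilde Z^k,\tilde D^k$ be the Fourier coefficients. If $\kappa$ occurs in one of them, then either $\kappa\in\spec L_k$, or $\kappa-\lambda$ occurs in one of them for some $\lambda\in\spec L_0$. By induction on $\re\kappa$,
\begin{equation}\label{form}
\kappa=\text{an eigenvalue of }L_k\ +\ \text{a (possibly empty) sum of eigenvalues of }L_0 .
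\end{equation}
So $\kappa$ has grade $|k|^2$, and only the $k$ with $|k|^2=n$ are present. Since $U[W^{[i]}]=0$ for $i<n$, the part of grade $n$ of (\ref{taylor}) gives
\begin{equation}\label{gradedobs}
\sum_{|k|^2=n}e^{ik\cdot\xi_\infty}\exp\big(ik\cdot\eta^{[0]}\big)\,U[\tilde D^k](t,z_0)=0 .
\end{equation}

\emph{Step 3: isolating the inertial oscillation.} Consider the additive function
$$\ell(\kappa)=\re\kappa-\frac{\tau_1}\alpha\im\kappa .$$
We have $\ell(\mu)=0$, and $\ell(\lambda)\ge\tau_1$ for every other eigenvalue $\lambda$ of $L_0$. Also $\ell(\tau_j-\tau_q)\ge\tau_1$ for $j>q$.

Let $\mathcal I\subset\Sigma$ be the non-empty set of exponents which occur in $\tilde D$ or in $e^{-\tau_qt}\tilde Z$. The spectrum of $L_k$ has bounded imaginary part, so by (\ref{form}) $\ell$ is bounded below on $\mathcal I$. Choose $\kappa\in\mathcal I$ with $\ell(\kappa)<\inf_{\mathcal I}\ell+\tau_1$. We may assume that $\kappa$ has the least real part in $\mathcal I\cap(\kappa+\Z\mu)$.

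For $j\ge0$, take the coefficient of exponent $\kappa+j\mu-\tau_q$ in the first equation of (\ref{graded}). Take the coefficient of exponent $\kappa+j\mu$ in the second equation and in (\ref{gradedobs}). Consider a term of $X^{[0]}$, $Y^{[0]}$ or $\eta^{[0]}$ with exponent other than $\mu$, or a term of $W^{[0]}$ with exponent other than $\tau_q$. It could contribute only through an element of $\mathcal I$ at which $\ell\le\ell(\kappa)-\tau_1$, and there is none. So we may make the replacements
$$X^{[0]},Y^{[0]}\to c_1e^{-\mu t}(h\mathbf e,0),\qquad W^{[0]}\to\delta_qe^{-\tau_qt}(0,h_q),\qquad ik\cdot\eta^{[0]}\to-\frac{b_kh(z_0)}\mu\,c_1e^{-\mu t}.$$
It follows that
$$Z^k_j=\delta_q\,c_1^{-j}\,e^{ik\cdot\xi_\infty}\,\tilde Z^k_{\kappa+j\mu-\tau_q},\qquad D^k_j=c_1^{-j}\,e^{ik\cdot\xi_\infty}\,\tilde D^k_{\kappa+j\mu}$$
satisfy (\ref{model}), and satisfy (\ref{obs}) at $z=z_0$. They do not all vanish for $j=0$, because $\kappa\in\mathcal I$. Since $z_0\notin\mathcal Z_a$, this contradicts proposition \ref{p:key}. Hence $W(0)=0$, which proves (i) and (ii).
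\eproof

\section{Convergence of the optimal controls}\label{sec:conv}

We now prove theorem \ref{t:conv}. Once theorem \ref{t:main} is known, part (i) follows the usual argument for Tikhonov regularization \cite{EKN}.

\subsection{Weak continuity of the observation operator}

We show that if $Y_0^n\rightharpoonup Y_0$ in $V_m$, then $\mathcal G(\cdot\,;Y_0^n)\to\mathcal G(\cdot\,;Y_0)$ uniformly on $[0,T]$. For short times this is proven in \cite{Nodet08}. It is enough to obtain the convergence along a subsequence.

The solutions $Y^n$ are bounded in $\mathcal C([0,t^*];V_m)$ for some $t^*>0$. By (\ref{W}) and (\ref{bil}), the difference $W^n=Y^n-Y$ satisfies
$$\frac d{dt}\|W^n\|_{H_m}^2+\|A^{1/2}W^n\|_{H_m}^2\le C\|W^n\|^2_{H_m}\qquad\text{on }(0,t^*).$$
The embedding $V_m\subset H_m$ is compact, so $W^n\to0$ in $L^2(0,t^*;V_m)$. Along a subsequence, $W^n(t')\to0$ in $V_m$ for some $t'\in(0,t^*)$. By proposition \ref{p:flow}, $W^n\to0$ in $L^2(0,T;V_m)$. Gronwall's lemma in (\ref{float}) gives the result.

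\subsection{Passage to the limit}

The functional $\mathcal J_N$ is thus coercive and weakly sequentially lower semicontinuous, so it has minimizers. Let $Y^N_0$ be one of them. The inequality $\mathcal J_N(Y_0^N)\le\mathcal J_N(X_0)$ gives
$$\frac1N\sum_i|\mathcal G(iT/N;Y_0^N)-d_i^N|^2+\omega_N\|Y_0^N-X_b\|^2_{V_m}\le\delta_N^2+\omega_N\|X_0-X_b\|_{V_m}^2 .$$
So the first term tends to $0$, and
\begin{equation}\label{limsup}
\limsup_N\|Y_0^N-X_b\|_{V_m}\le\|X_0-X_b\|_{V_m}.
\end{equation}
Let $Y_0$ be the weak limit of a subsequence. The trajectories converge uniformly, so we can pass to the limit in the Riemann sums. We get $\int_0^T|\mathcal G(t;Y_0)-\mathcal G(t;X_0)|^2dt=0$, and $Y_0=X_0$ by theorem \ref{t:main} (i). Hence the whole sequence converges weakly to $X_0$. By (\ref{limsup}) it converges strongly. This proves (i).

For (ii), we may assume that $\mathcal B$ is a closed ball centred at $0$ in a finite-dimensional space $E$. By theorem \ref{t:main} (ii), the map $(d\mathcal G(t_i;X_0))_{i\le N}$ is injective on $E$ for some $N$. The inequality then holds for $Y_0$ in an open neighbourhood of $X_0$ in $X_0+E$. The rest of $X_0+\mathcal B$ is compact. By theorem \ref{t:main} (i) it is covered by the open sets $\{Y_0:\mathcal G(t_i;Y_0)\ne\mathcal G(t_i;X_0)\}$. We extract a finite subcover and increase $N$ and $C$.
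\eproof

\section{Examples of non-uniqueness}\label{sec:ex}

The following examples hold for every $a$. They show that some states and some depths must be excluded from theorem \ref{t:main}. We do not know whether some thicknesses must be excluded.

\subsection{Exceptional states and depths}

\emph{States without inertial oscillation.} The equations preserve the symmetry
$$U(2\xi_0-x,z)=-U(x,z),\qquad\theta(2\xi_0-x,z)=\theta(x,z).$$
The states with this symmetry form a space of infinite dimension, on which $c=0$. For all of them the float stays at $\xi_0$.

\emph{States independent of $x$.} For such states $w=0$ and $\nabla_2p=0$, so the velocity does not depend on the temperature. No float can detect the initial temperature profile.

\emph{The middle depth.} The map $(U,\theta)(x,z)\mapsto(U,-\theta)(x,a-z)$ sends solutions to solutions and preserves $\mathcal O$. It does not change the velocity in the plane $z=a/2$. So even all the floats of this plane together cannot distinguish a state from its mirror image.

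\subsection{The linearized problem at rest}

Consider $M$ floats, at arbitrary positions and depths, and linearize at $X_0=0$. By (\ref{block}), the spectrum of $L_k$ depends only on $|k|$. There are infinitely many $n$ for which the circle $|k|^2=n$ contains more than $2M$ lattice points. For each of them, some eigenvector $\varphi\ne0$ of $L$, with wave vectors on this circle and eigenvalue $\lambda$, has zero horizontal velocity at the $M$ release points. The real and imaginary parts of $e^{-\lambda t}\varphi$ solve the linearized equations and move none of the floats. The linearized observation operator at rest thus has a kernel of infinite dimension, whatever the number of floats. By theorem \ref{t:main} (ii), when $a\notin\mathcal A$ and $z_0\notin\mathcal Z_a$, this kernel is trivial for a single float at every state of $\mathcal O$, however small.

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.

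\bibitem{AJS} A. Apte, C. K. R. T. Jones and A. M. Stuart. A Bayesian approach to Lagrangian data assimilation. \emph{Tellus A} 60 (2008), 336--347.

\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{CT} C. Cao and E. S. Titi. Global well-posedness of the three-dimensional viscous primitive equations of large scale ocean and atmosphere dynamics. \emph{Ann. of Math.} 166 (2007), 245--267.

\bibitem{CMT} N. Chen, A. J. Majda and X. T. Tong. Information barriers for noisy Lagrangian tracers in filtering random incompressible flows. \emph{Nonlinearity} 27 (2014), 2133--2163.

\bibitem{CDRS} S. L. Cotter, M. Dashti, J. C. Robinson and A. M. Stuart. Bayesian inverse problems for functions and applications to fluid mechanics. \emph{Inverse Problems} 25 (2009), 115008.

\bibitem{Dolecki} S. Dolecki. Observability for the one-dimensional heat equation. \emph{Studia Math.} 48 (1973), 291--305.

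\bibitem{EKN} H. W. Engl, K. Kunisch and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems} 5 (1989), 523--540.

\bibitem{FS} C. Foias and J.-C. Saut. Linearization and normal form of the Navier--Stokes equations with potential forces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 4 (1987), 1--47.

\bibitem{Giga} Y. Giga, M. Gries, M. Hieber, A. Hussein and T. Kashiwabara. Analyticity of solutions to the primitive equations. arXiv:1710.04860.

\bibitem{Henry} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Hoang} L. Hoang. Asymptotic expansions for the Lagrangian trajectories from solutions of the Navier--Stokes equations. arXiv:2003.09749.

\bibitem{HT} L. T. Hoang and E. S. Titi. Asymptotic expansions in time for rotating incompressible viscous fluids. arXiv:1910.09449.

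\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Second edition, Springer, 1976.

\bibitem{Krener} A. J. Krener. Observability of vortex flows. \emph{Proc. 47th IEEE Conference on Decision and Control}, Cancun, 2008.

\bibitem{KZ} I. Kukavica and M. Ziane. On the regularity of the primitive equations of the ocean. \emph{Nonlinearity} 20 (2007), 2739--2753.

\bibitem{NT} R. Nickl and E. S. Titi. On posterior consistency of data assimilation with Gaussian process priors: the 2D-Navier--Stokes equations. \emph{Ann. Statist.} 52 (2024).

\bibitem{Nodet06} M. Nodet. Variational assimilation of Lagrangian data in oceanography. \emph{Inverse Problems} 22 (2006), 245--263.

\bibitem{Nodet08} M. Nodet. Optimal control of the Primitive Equations of the ocean with Lagrangian observations. INRIA Research Report 6490, 2008. arXiv:0804.1139.

\bibitem{Pei} Y. Pei. Continuous data assimilation for the 3D primitive equations of the ocean. arXiv:1805.06007.

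\end{thebibliography}

\end{document}
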